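# Which Solution Does an Exact Penalty Select? The Limit Dynamics of SGD in Sample-wise Constrained Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Per-sample requirements on a neural network can be enforced by running SGD on a linear penalty. Above a threshold, the penalty parameter does not affect the solutions. An overparametrized model, however, has a whole manifold of solutions, and the iterates keep moving after they reach it. We determine this motion. As the stepsize $\eta$ tends to zero, the iterates converge, on the time scale $\eta^{-2}$, to the solution of an ordinary differential equation on the manifold. Its vector field has two parts. The first descends an explicit regularizer, in which a constraint with multiplier $\lambda$ has weight $\lambda(\tau-\lambda)$, where $\tau$ is the penalty parameter. The second is a combination of Lie brackets of the constraint gradients. The result holds for all but countably many exact penalty parameters and needs no injected noise. When the brackets vanish, the method has a true implicit regularizer, and on diagonal networks it solves a weighted basis pursuit problem. In general it has none: every smooth bounded vector field is the limit dynamics of a problem with two samples.

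## 1 Introduction

Many requirements on a trained network concern each input separately. A watermarked image, for instance, must stay within a prescribed distortion of its original. Recent work argues that such requirements should be written as constraints, because a threshold has a meaning that a loss weight lacks (Ramirez et al., 2025; Boero et al., 2026).

Lanzillotta et al. (2026) propose to handle these constraints by a sequential penalty method with stochastic gradient steps. Their theory covers the quadratic penalty, with an inner solver analyzed under the strong growth condition. Their experiments use the linear penalty, which satisfies more constraints, and they leave its analysis open. The linear penalty is exact (Zangwill, 1967): once its parameter $\tau$ exceeds the multipliers, regular solutions of the constrained problem are local minimizers of the penalty function. Stationarity guarantees for stochastic methods on such penalties are available (Yang et al., 2026).

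Exactness suggests that the value of $\tau$ does not matter, provided it is large enough. For overparametrized networks this conclusion is premature. Their solutions form a manifold whose points agree on the training set and differ on new inputs, and stationarity does not say which point is returned. Moreover, a linear penalty produces a multiplier only by being switched on and off, so constant-stepsize SGD never comes to rest. We ask where it goes.

For smooth losses, this question has a well-developed answer. Label noise drives SGD along the manifold of minimizers towards a smaller Hessian trace (Blanc et al., 2020; Damian et al., 2021). Li et al. (2022a) derive the limit dynamics for general noise from a theorem of Katzenberger (1991), and theirs is the work closest to ours. Damian et al. and Li et al. also show that suitably designed anisotropic noise can cause rotation. Arora et al. (2022) treat deterministic gradient descent on the square root of a smooth loss. These analyses rest on the Hessian of an underlying smooth loss and on the limit map of its gradient flow. A linear penalty has no Hessian at its minimizers, and its behavior there is governed by a discontinuous switching process.

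For nonsmooth losses, the available results concern the first order in the stepsize. Subgradient iterates shadow a gradient method on the active manifold (Bianchi et al., 2024; Davis et al., 2025), their oscillations compensate on average (Bolte et al., 2023), and on tame functions bounded iterates converge for steps of order $1/k$ (Lai and Song, 2025). On a manifold of solutions the first-order motion is zero, so selection is decided by terms that these works bound as errors. To our knowledge, those terms have not been identified for SGD on an exact penalty, or even on the absolute-value loss.

Sections 2 and 3 describe the problem and the method, Section 4 contains the limit theorem, and Section 5 applies it. Our contributions are the following:

- we prove that the switching process across the constraints has a unique invariant law, although it is discontinuous and does not mix;
- we derive the limit dynamics of plain SGD along the solution manifold, and show that constraint $j$ is violated in a fraction $\lambda_j/\tau$ of the iterations;
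- we prove that these dynamics can be arbitrary, so no implicit regularizer describes the method in general;
- we show that on diagonal networks the method reaches the sparse solution, whatever the scale of the initialization.

## 2 Problem Statement

We consider the problem
$$
\min_{x\in\mathbb R^n}\ \frac1N\sum_{j=1}^N f_j(x)\qquad\text{s.t. } g_j(x)\le 0,\quad j=1,\dots,N, \tag{1}
$$
where $f_j$ and $g_j$ are the loss and the constraint of sample $j$. All functions and manifolds are of class $C^\infty$, and no convexity is assumed.

**Definition 1 (Regular solution manifold).** An embedded submanifold $M\subseteq\mathbb R^n$ is a *regular solution manifold* with multipliers $\lambda_1,\dots,\lambda_m>0$, where $1\le m\le N$, if the following conditions hold at every $y\in M$. We set $\lambda_j=0$ for $j>m$, $L_j=f_j+\lambda_jg_j$ and $L=\frac1N\sum_jL_j$.

- (A1) $g_j(y)=0$ for $j\le m$ and $g_j(y)<0$ for $j>m$, and $\nabla g_1(y),\dots,\nabla g_m(y)$ are linearly independent.
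- (A2) $\nabla L_j(y)=0$ for every $j$.
- (A3) $e^\top\nabla^2L(y)e>0$ for every $e\ne0$ orthogonal to $T_yM$ and to $\nabla g_1(y),\dots,\nabla g_m(y)$.

Condition (A1) is the LICQ, and (A3) is the second-order sufficient condition across $M$. Condition (A2) is the constrained form of interpolation: each sample satisfies its own KKT equation.

This is the usual geometry of an overparametrized model. Let $f_j=\ell_j\circ h_j$ and $g_j=c_j\circ h_j$, where $h_j(x)$ is the output vector of the network on sample $j$. Let $o_j$ solve $\min\{\ell_j(o):c_j(o)\le0\}$, with LICQ, strict complementarity and the second-order sufficient condition, and list the samples with an active constraint first. Consider the weights at which $h_j(x)=o_j$ for all $j$ and the Jacobian of $(h_1,\dots,h_N)$ is surjective. By the chain rule, they form a regular solution manifold.

For $y\in M$, we write $\Pi_y$ for the orthogonal projector onto $T_yM$, and we set
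$$
K(y)=\big(\langle\nabla g_i(y),\nabla g_j(y)\rangle\big)_{i,j\le m},\qquad
[\nabla g_i,\nabla g_j]=\nabla^2g_j\nabla g_i-\nabla^2g_i\nabla g_j .
$$
Thus $K(y)$ is the positive definite Gram matrix of the active constraints, and $[\cdot,\cdot]$ is the Lie bracket.

**Definition 2 (Nonresonance).** A parameter $\tau>\max_j\lambda_j$ is *nonresonant* if $\lambda_j/\tau$ is irrational for every $j\le m$.

Only countably many values of $\tau>\max_j\lambda_j$ are resonant.

## 3 A Linear Penalty Approach with a Constant-Stepsize Stochastic Solver

**Definition 3.** The *linear penalty function* of problem (1) is
$$
P_\tau(x)=\frac1N\sum_{j=1}^N\big(f_j(x)+\tau\max\{0,g_j(x)\}\big).
$$

The function $P_\tau$ is locally weakly convex, so its subgradient flow $\dot z\in-\partial P_\tau(z)$ has unique solutions. We minimize it by SGD, with independent uniform indices $j_k\in\{1,\dots,N\}$:
$$
x^{k+1}=x^k-\eta\big(\nabla f_{j_k}(x^k)+\tau\,\mathbf 1\{g_{j_k}(x^k)>0\}\,\nabla g_{j_k}(x^k)\big). \tag{2}
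$$
The sequential method repeats this for increasing values of $\tau$, with warm starts. Throughout, $\tau>\max_j\lambda_j$.

The update can be rewritten as
$$
x^{k+1}=x^k-\eta\big(\nabla L_{j_k}(x^k)+s^k_{j_k}\nabla g_{j_k}(x^k)\big),\qquad s^k_j=\tau\mathbf 1\{g_j(x^k)>0\}-\lambda_j. \tag{3}
$$
The first term in the parentheses vanishes on $M$, but the second does not. By contrast, for a quadratic penalty satisfying the strong growth condition, every stationary point is a fixed point of SGD.

A small example shows the effect of the second term. Take $N=1$, $x=(u,v)$, $g=uv-1$ and $f=-\lambda g$. Every point of the hyperbola $uv=1$ is optimal. Yet each step multiplies $u^2-v^2$ by $1-\eta^2(s^k)^2$, so the iterates slide towards $u=v$ over about $\eta^{-2}$ steps. With several samples, the switches interact through $K$, and two questions arise:

- Does the switching across the constraints have well-defined long-run statistics?
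- What motion along $M$ does it produce?

## 4 Convergence Analysis

### 4.1 Oscillations across the constraints

Near $y\in M$, write the vector of active constraint values as $\eta K(y)w$. To leading order, (3) acts on $w$ as the following Markov chain.

**Definition 4 (Switching chain).** For a symmetric positive definite $m\times m$ matrix $K$, let
$$
s_j(w)=\tau\mathbf 1\{(Kw)_j>0\}-\lambda_j,\qquad S_jw=w-s_j(w)e_j .
$$
The *switching chain* on $\mathbb R^m$ applies $S_j$ at each step, with $j$ uniform in $\{1,\dots,m\}$.

The transitions are discontinuous, and each trajectory is confined to a countable set. The usual irreducibility criteria therefore do not apply.

**Theorem 1.** *Let $\tau$ be nonresonant. The switching chain has a unique invariant probability measure $\mu_K$, and $\mu_K$ has an exponentially decaying density. Moreover,*
$$
\mu_K\{(Kw)_j>0\}=\frac{\lambda_j}{\tau},\qquad
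\int s_i(w)w_j\,d\mu_K=\frac{\delta_{ij}}2\lambda_j(\tau-\lambda_j)+\Omega_{ij}(K),
$$
*where the matrix $\Omega(K)$ is antisymmetric, is locally Lipschitz in $K$, and vanishes when $K$ is diagonal.*

*Proof.* See Appendix A. ∎

We call $\Omega(K)$ the *circulation matrix*. The number $\Omega_{ij}(K)/m$ is the mean signed area swept by the chain per step in the $(w_i,w_j)$ plane.

### 4.2 Motion along the solution manifold

Define
$$
R_\tau(x)=\frac1{4N}\sum_{j=1}^m\lambda_j(\tau-\lambda_j)\|\nabla g_j(x)\|^2 \tag{4}
$$
and the vector field on $M$
$$
F_\tau(y)=-\Pi_y\nabla R_\tau(y)+\frac1N\sum_{i<j\le m}\Omega_{ij}(K(y))\,\Pi_y[\nabla g_i,\nabla g_j](y). \tag{5}
$$
When all projected brackets vanish, the sum is omitted and $F_\tau$ is defined for resonant $\tau$ too. In both cases $F_\tau$ is locally Lipschitz. The next theorem is our main result.

**Theorem 2.** *Let $M$ be a regular solution manifold and let $\tau>\max_j\lambda_j$. Assume that either*

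*(a) $\tau$ is nonresonant, or*

*(b) $\Pi_y[\nabla g_i,\nabla g_j](y)=0$ for all $y\in M$ and $i,j\le m$.*

*Suppose that the subgradient flow of $P_\tau$ from $\bar x$ converges to $y_0\in M$, and let $y:[0,T]\to M$ solve $\dot y=F_\tau(y)$ with $y(0)=y_0$. Run (2) from starting points that are independent of the indices and converge to $\bar x$ in probability as $\eta\to0$. Then, for every $t_0\in(0,T]$ and $j\le m$,*
$$
\sup_{t_0\le t\le T}\big\|x^{\lfloor t/\eta^2\rfloor}-y(t)\big\|\xrightarrow{P}0,
\qquad
\frac{\eta^2}{T}\,\#\{k<T/\eta^2:\ g_j(x^k)>0\}\xrightarrow{P}\frac{\lambda_j}{\tau}.
$$

*Proof.* See Appendix B. ∎

The flow from a point of $M$ is constant, so the theorem can be applied to consecutive stages of the sequential method. If stage $l$ takes $\lfloor T_l/\eta^2\rfloor$ steps with an admissible parameter $\tau_l$, the limit follows $F_{\tau_1}$ for time $T_1$, then $F_{\tau_2}$ for time $T_2$, and so on.

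The penalty parameter thus acts as a regularization parameter even above the exactness threshold. Raising it lowers the violation frequency $\lambda_j/\tau$, strengthens $R_\tau$, and changes the relative weights of the samples. For large $\tau$, these weights become proportional to the multipliers.

The function $\eta R_\tau$ is what the backward error formula of Smith et al. (2021) suggests if the squared sample gradients are averaged over the switching. That formal calculation misses the second term of (5). Its mechanism is known from control theory, where oscillating inputs generate motion along Lie brackets (Kurzweil and Jarník, 1987). Here the algorithm generates the oscillation itself. By Theorem 1, the coefficients of the brackets are small when $K(y)$ is close to a fixed diagonal matrix.

## 5 Applications

### 5.1 Two samples can produce any dynamics

We first show that the circulation does not vanish identically.

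**Lemma 1.** *Let $m=2$, let $\tau$ be nonresonant, and let $K_\kappa=\begin{pmatrix}1/\kappa&\kappa\\ \kappa&1\end{pmatrix}$. As $\kappa\downarrow0$,*
$$
\Omega_{12}(K_\kappa)\le-\frac{\kappa}{8}\lambda_1(\tau-\lambda_1)+O(\kappa^2).
$$

**Theorem 3.** *Let $F:\mathbb R^d\to\mathbb R^d$ be smooth and bounded, and let $0<\lambda<\tau$ with $\lambda/\tau$ irrational. There is an instance of (1) with $N=2$ and $n=5d$ with the following properties.*

1. *Its set of global solutions is $M=\mathbb R^d\times\{0\}$, a regular solution manifold with $\lambda_1=\lambda_2=\lambda$.*
2. *The two constraint gradients are linearly independent at every point of $\mathbb R^n$.*
3. *$R_\tau$ is constant on $M$, and $F_\tau=(F,0)$.*

*Proof.* Both results are proved in Appendix C. ∎

The limit of SGD can therefore follow a periodic orbit, or the Lorenz system cut off outside a ball. No gradient flow, in any metric, has a nonconstant periodic orbit. Hence no implicit regularizer describes the method in general.

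The theorem also bears on the assumption of bounded iterates, which Lanzillotta et al. (2026) single out for further study. Take a nonzero constant $F$ and start on $M$. For every bounded set, the probability that the iterates of (2) remain in it tends to zero with $\eta$.

### 5.2 A case study: sparse recovery with diagonal networks

Let $x=(u,v)\in\mathbb R^{2d}$ and $\theta(x)=u\odot u-v\odot v$. Let $A\in\mathbb R^{N\times d}$ have full row rank and rows $a_j$, and let
$$
f_j(x)=\ell_j(\langle a_j,\theta(x)\rangle),\qquad g_j(x)=\langle a_j,\theta(x)\rangle-b_j .
$$
Each $\ell_j$ is smooth and convex, with $\lambda_j=-\ell_j'(b_j)>0$. The loss pushes each output up against its cap, so the solutions of (1) are exactly the weights with $A\theta(x)=b$. Define
$$
\|\theta\|_\tau=\sum_{i=1}^d\omega_i|\theta_i|,\qquad \omega_i=\frac1N\sum_{j=1}^N\lambda_j(\tau-\lambda_j)a_{ji}^2 .
$$

**Theorem 4.** *Let $\tau>\max_j\lambda_j$, and let $x^0$ be any point with nonzero coordinates. For every $t>0$, $\theta(x^{\lfloor t/\eta^2\rfloor})$ converges in probability, as $\eta\to0$, to a vector $\theta_t$ with $A\theta_t=b$ and*
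$$
\|\theta_t\|_\tau\le\min_{A\theta=b}\|\theta\|_\tau+\frac Ct ,
$$
*where $C$ does not depend on $t$.*

*Proof.* See Appendix D. ∎

If $A$ has entries $\pm1$, the weights $\omega_i$ are equal and the limiting problem is basis pursuit. For random signs and $C'r\log(ed/r)\le N\le d/2$, with $C'$ an absolute constant, basis pursuit recovers every $r$-sparse vector with high probability (Foucart and Rauhut, 2013, Ch. 9). In that case $\theta_t$ converges to the sparse vector as $t\to\infty$.

The subgradient flow alone stops at a solution that depends on $x^0$, as gradient flow does for the square loss (Woodworth et al., 2020). HaoChen et al. (2021) and Li et al. (2022a) remove this dependence by injecting label noise. Theorem 4 shows that the linear penalty removes it without any injected noise. The choice $\ell_j(h)=b_j-h$, $\tau=2$ gives the same conclusion for SGD on the absolute-value loss. The brackets vanish here because the parametrization is commuting in the sense of Li et al. (2022b).

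## 6 Conclusions

We identified the dynamics by which SGD on a linear penalty selects among the solutions of a sample-wise constrained problem. They combine a multiplier-weighted regularizer with a circulation term, which can produce arbitrary motion.

The analysis is asymptotic in the stepsize and covers plain SGD with one independently drawn sample per step. Minibatches, reshuffling and Adam lead to different switching processes, which we have not analyzed. Resonant parameters with nonvanishing brackets also remain open, as does the size of the circulation in large networks.

## A Proof of the Ergodicity of the Switching Chain

We prove Theorem 1. Fix a compact set $\mathcal K$ of symmetric positive definite matrices. The positive constants $c,C$ depend only on $\mathcal K$, the multipliers and $\tau$. Let $Q$ be the transition kernel for $K\in\mathcal K$.

Write $w\equiv w'$ if $w-w'\in\tau\mathbb Z^m$. Whatever $K$ is,
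$$
S_jw\equiv w+\lambda_je_j .
$$
Call a probability measure *balanced* if its image in $\mathbb R^m/\tau\mathbb Z^m$ is uniform. The kernel $Q$ preserves balanced measures, and any two balanced measures can be coupled so that $w\equiv w'$. Let $J_j=(\lambda_j-\tau,\lambda_j]$, and let $\mu_0$ be uniform on $J=\prod_jJ_j$. It is balanced.

**Step 1: drift and density bounds.** Let $\|w\|_K^2=w^\top Kw$. Since $s_j(w)(Kw)_j\ge c|(Kw)_j|$,
$$
\|S_jw\|_K^2\le\|w\|_K^2-c|(Kw)_j|+C .
$$
Group the steps into blocks of length $m$. Call a block *complete* if it uses every index, which has probability $\vartheta=m!/m^m$. Within a block the state moves by at most $m\tau$. Hence any block adds at most $C$ to $\|w\|_K^2$, and a complete block adds at most $C-c\|w\|_K$.

It follows that, for some $c_0>0$ and all large $\|w\|_K$, a block adds at most $\xi$ to $\|w\|_K$. Here $\xi=-c_0$ for a complete block and $\xi=\vartheta c_0/2$ otherwise. For a large enough $\varrho$, the function $H(w)=(\|w\|_K-\varrho)_+$ vanishes on $J$ and satisfies, from every starting point,
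$$
H(\text{end of block})\le\big(H(\text{start of block})+\xi\big)_+ . \tag{6}
$$
Since $\mathbb E\xi<0$, there is $\beta_0>0$ such that $\gamma=\mathbb Ee^{\beta\xi}<1$ for all $0<\beta\le\beta_0$. For such $\beta$, the function $V=e^{\beta H}$ satisfies
$$
Q^mV\le\gamma V+1 . \tag{7}
$$

Fix the indices in the first $l$ blocks. The resulting map is a piecewise translation, and it is a single translation modulo $\tau\mathbb Z^m$. It is therefore injective on $J$, and it sends $\mu_0$ to the density $\tau^{-m}$ on its image. By (6), this image lies in $\{H\le H_l\}$, where $H_0=0$ and $H_{l+1}=(H_l+\xi_l)_+$. As in (7), $\mathbb Ee^{\beta_0H_l}$ is bounded uniformly in $l$. Averaging over the indices and using Markov's inequality gives, for some $c_1>0$,
$$
\mu_0Q^{lm}(dw)\le Ce^{-c_1\|w\|}\,dw . \tag{8}
$$
We now fix $\beta$ so small that $V(w)\le Ce^{c_1\|w\|/2}$ for all $K\in\mathcal K$. Note that $1+\|w\|\le CV(w)$.

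**Step 2: congruent states can be merged.** We claim that for every bounded set there is $n_0$ with the following property: any two points $w\equiv w'$ of the set are sent to the same point by some sequence of $n_0$ indices.

Let $\delta=w-w'\ne0$. Choose $j$ with $\delta_j(K\delta)_j\ge\delta^\top K\delta/m$. After swapping the points if necessary, $\delta_j\ge\tau$ and $(K\delta)_j\ge c\|\delta\|\ge c\tau$. Put $v=(Kw)_j/K_{jj}$ and $v'=(Kw')_j/K_{jj}$. Then $v-v'\ge c_2$ for a constant $c_2>0$.

Apply $S_j$ repeatedly to both points. The number $v$ evolves by
$$
v\mapsto v+\lambda_j-\tau\mathbf 1\{v>0\}.
$$
It enters $J_j$ within $C(1+\|w\|)$ steps. On $J_j$ this map is an irrational rotation, so $v$ visits $(0,\min\{c_2,\lambda_j\})$ within $C$ further steps.

The difference $\delta$ does not change while $s_j(w)=s_j(w')$. Hence, no later than this visit, we have $v>0\ge v'$. At the first such time, the next step lowers $\delta_j$ by $\tau$, and so lowers $\|\delta\|_1$ by $\tau$. Repeating this procedure at most $\|\delta\|_1/\tau$ times merges the points. Each step moves the states by at most $\tau$, so the total number of steps is bounded. Merged points stay merged, which proves the claim.

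**Step 3: contraction.** Run two copies of the chain from $w\equiv w'$ with the same indices, and put $\bar V=V(w)+V(w')$. We show that, for some $\rho<1$,
$$
\mathbb E\big[\bar V(w_k,w'_k)\mathbf 1\{w_k\ne w'_k\}\big]\le C\rho^k\,\bar V(w,w'). \tag{9}
$$
The argument is that of Hairer and Mattingly (2011). By (7), after any positive number of blocks the mean of $\bar V$ is at most $\gamma\bar V+C_1$, where $C_1=2/(1-\gamma)$. Apply Step 2 to the bounded set $\{\bar V\le2C_1/(1-\gamma)\}$, taking $n_0$ to be a multiple of $m$. Let $\epsilon=m^{-n_0}/(2C_1)$ and $\Phi=(1+\epsilon\bar V)\mathbf 1\{w\ne w'\}$.

Start from $w\ne w'$. Inside that set, the mean of $\Phi$ after $n_0$ steps is at most $1-\frac12m^{-n_0}+\epsilon\gamma\bar V$. Outside it, the mean is at most $1+\epsilon\frac{1+\gamma}2\bar V$. Since $\bar V\ge2$, both bounds are at most $\rho_0\Phi$ for a constant $\rho_0<1$. Iterating gives (9), because intermediate steps change $\bar V$ by a bounded factor.

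**Step 4: existence and uniqueness.** Couple $\mu_0$ and $\mu_0Q$ so that $w\equiv w'$. By (9), the sequence $\mu_0Q^k$ is Cauchy in total variation. Its limit $\mu_K$ is invariant and balanced, and satisfies the density bound (8).

For $l\in\mathbb Z^m$, let $\varphi_l(w)=\exp(2\pi\mathrm i\langle l,w\rangle/\tau)$. Then
$$
\sum_j\big(\varphi_l(S_jw)-\varphi_l(w)\big)=\varphi_l(w)\sum_j\big(e^{2\pi\mathrm i l_j\lambda_j/\tau}-1\big). \tag{10}
$$
By nonresonance, the last sum has negative real part for $l\ne0$. So every invariant probability measure annihilates these characters and is balanced. Coupling it with $\mu_K$ and applying (9) shows that it equals $\mu_K$.

**Step 5: moment identities.** Invariance, tested on $w_j$ and on $w_iw_j$, gives
$$
\int s_j\,d\mu_K=0,\qquad\int(s_iw_j+s_jw_i)\,d\mu_K=\delta_{ij}\int s_j^2\,d\mu_K=\delta_{ij}\lambda_j(\tau-\lambda_j). \tag{11}
$$
The last equality uses $s_j^2=(\tau-2\lambda_j)s_j+\lambda_j(\tau-\lambda_j)$. This proves the formula for the violation probability and the antisymmetry of $\Omega$. If $K$ is diagonal, each $S_j$ rotates one side of $J$. Then $\mu_K=\mu_0$, the coordinates are independent, and $\Omega(K)=0$.

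**Step 6: Lipschitz dependence.** Use primes for the objects associated with $K'\in\mathcal K$, and let $\phi(w)=s_i(w)w_j$. The set $E=\{w:s(w)\ne s'(w)\}$ is contained in
$$
\bigcup_a\{w:|(Kw)_a|\le\|K-K'\|\,\|w\|\}.
$$
By (8), the choice of $\beta$ and polar coordinates, $\int_EV\,d\mu'\le C\|K-K'\|$.

By (9), $\int Q^k\phi\,d\mu'\to\int\phi\,d\mu_K$. Since $\mu'Q'=\mu'$, telescoping gives
$$
\int\phi'\,d\mu'-\int\phi\,d\mu_K=\int(\phi'-\phi)\,d\mu'+\sum_{k\ge0}\int(Q'-Q)Q^k\phi\,d\mu' .
$$
All the integrands on the right vanish outside $E$. We have $|\phi'-\phi|\le CV$. Since $S_aw\equiv S'_aw$, (9) also gives $|(Q'-Q)Q^k\phi|\le C\rho^kV$. The right side is therefore $O(\|K-K'\|)$. ∎

## B Proof of the Limit Dynamics

We prove Theorem 2. Sections B.1–B.3 treat deterministic starting points that converge to $y_0$. Section B.4 removes this restriction.

### B.1 One step near the manifold

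Let $g=(g_1,\dots,g_m)$, and let $\mathcal A\supseteq M$ be the manifold of points where $g=0$ and the gradients of its components are independent. Let $U$ be the closed $r$-neighborhood of $y([0,T])$, with $r$ small.

On a neighborhood of $U$, the nearest point $p=p(x)$ to $x$ in $\mathcal A$ is a smooth function of $x$. So is the nearest point $q=q(x)$ to $p$ in $M$. Put
$$
W=\|x-p\|,\quad Z=\|p-q\|,\quad D=W+Z,\quad w=\eta^{-1}K(q)^{-1}g(x).
$$
On $U$ we have $D\le Cr$ and $g_j<0$ for $j>m$. By (A1), $cW\le\eta\|w\|\le CW$. The coefficient $s_j$ in (3) is zero for $j>m$, and for $j\le m$ it is exactly the function $s_j(w)$ of Definition 4 with matrix $K(q)$.

**Lemma 2.** *Let $r$ and $\eta$ be small. Take one step from $x\in U$ with index $j$, and mark the new quantities by $+$. Terms containing $s_j$ are read as zero for $j>m$. Then*
$$
q^+-q=-\eta^2s_j\sum_{i\le m}w_i\,\Pi_q\nabla^2g_j(q)\nabla g_i(q)+O(\eta D^2+\eta^3), \tag{12}
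$$
$$
w^+=w-s_je_j+O(D+\eta). \tag{13}
$$
*Averaging over $j$,*
$$
\mathbb E(W^+)^2\le W^2-c\eta W+C\eta^2, \tag{14}
$$
$$
\mathbb E(Z^+)^2\le Z^2-c\eta Z^2+C\eta W^2+C\eta^3. \tag{15}
$$

*Proof.* By (A2), $\nabla L_j(x)=\nabla^2L_j(q)(x-q)+O(D^2)$. Differentiating (A2) along $M$ and using the symmetry of the Hessian gives $\Pi_q\nabla^2L_j(q)=0$. Thus
$$
\nabla L_j(x)=O(D),\qquad\Pi_q\nabla L_j(x)=O(D^2).
$$
The vector $x-p$ is a combination of the $\nabla g_i(p)$, $i\le m$. Expanding $g$ at $p$ identifies its coefficients and yields
$$
x-p=\eta\sum_{i\le m}w_i\nabla g_i(q)+O(D^2).
$$

Write $x^+=x'+\eta\zeta$, where
$$
x'=x-\eta s_j\nabla g_j(p),\qquad\zeta=-\nabla L_j(x)-s_j\big(\nabla g_j(x)-\nabla g_j(p)\big)=O(D).
$$
The point $x'$ lies on the normal space to $\mathcal A$ through $p$, so $p(x')=p$ and $q(x')=q$. The derivative of $q(\cdot)$ at $x'$ is $\Pi_q+O(D+\eta)$. Hence
$$
q^+-q=\eta\Pi_q\zeta+O(\eta D^2+\eta^2D).
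$$
Substituting $\nabla g_j(x)-\nabla g_j(p)=\nabla^2g_j(q)(x-p)+O(D^2)$ gives (12).

Next, $g(x^+)=g(x)-\eta s_jK(q)e_j+O(\eta D+\eta^2)$ and $K(q^+)^{-1}=K(q)^{-1}+O(\eta)$. This gives (13).

For (14), we use $(W^+)^2\le\|x^+-p\|^2$. For $j\le m$ we have $\langle x-p,\nabla g_j(x)\rangle=g_j(x)+O(W^2)$ and $s_jg_j(x)\ge c|g_j(x)|$. Also $\|g(x)\|\ge cW$. Therefore
$$
\mathbb E(W^+)^2\le W^2-c\eta W+C\eta WD+C\eta^2,
$$
and the third term is absorbed when $r$ is small.

For (15), let $\Pi^{\mathcal A}_p$ be the projector onto $T_p\mathcal A$. The decomposition of $x^+$ gives
$$
p^+-p=-\eta\Pi^{\mathcal A}_p\nabla L_j(p)+O(\eta W+\eta^2).
$$
The vector $e=\Pi_q^{\mathcal A}(p-q)$ equals $p-q+O(Z^2)$ and satisfies the orthogonality conditions in (A3). Hence
$$
\langle p-q,\Pi_p^{\mathcal A}\nabla L(p)\rangle=e^\top\nabla^2L(q)e+O(Z^3)\ge cZ^2.
$$
Expanding $(Z^+)^2\le\|p^+-q\|^2$ gives
$$
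\mathbb E(Z^+)^2\le Z^2-c\eta Z^2+CZ(\eta W+\eta^2)+C\eta^2(D^2+\eta^2).
$$
Young's inequality yields (15). ∎

### B.2 An averaging lemma

We use occupation measures, in the manner of Kurtz (1992). Let $\mathcal C=q(U)$. Let $\Sigma$ be the closed set of triples $(q,w,s)$ with
$$
q\in\mathcal C,\quad w\in\mathbb R^m,\quad s_j\in\{-\lambda_j,\tau-\lambda_j\},\quad s_j(K(q)w)_j\ge0\quad(j\le m).
$$
On $\Sigma$, define
$$
\mathcal G\varphi(w,s)=\sum_{j\le m}\big(\varphi(w-s_je_j)-\varphi(w)\big),\qquad
G(q,w,s)=-\frac1N\sum_{i,j\le m}s_jw_i\,\Pi_q\nabla^2g_j(q)\nabla g_i(q).
$$

**Lemma 3.** *Assume (a) or (b), and let $B,\epsilon>0$. There are $\epsilon'>0$ and finitely many pairs $(\chi,\varphi)$ of bounded Lipschitz functions with the following property. If a measure $\Lambda$ on $\Sigma$ satisfies $\int(1+\|w\|^2)\,d\Lambda\le B$ and $|\int\chi(q)\mathcal G\varphi\,d\Lambda|\le\epsilon'$ for these pairs, then*
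$$
\Big\|\int(G-F_\tau(q))\,d\Lambda\Big\|+\Big\|\int s\,d\Lambda\Big\|\le\epsilon .
$$

*Proof.* Let $\chi$ range over a countable set of Lipschitz functions dense in $C(\mathcal C)$. Let $\varphi$ range over a countable set of bounded Lipschitz functions containing:

- a dense subset of $C_0(\mathbb R^m)$;
- the characters $\varphi_l$ of (10);
- the functions $w_j$ and $w_iw_j$ with each coordinate clipped to $[-l,l]$, for $l\in\mathbb N$.

Suppose the lemma fails. Then there is a sequence of measures that obey the moment bound, whose test integrals all tend to zero, and that violate the conclusion. The moment bound gives a weakly convergent subsequence and makes continuous functions of linear growth uniformly integrable. The limit $\Lambda$ has all test integrals equal to zero, and at least one of the two integrals in the conclusion is nonzero.

Disintegrate $\Lambda$ over $q$. For almost every $q$, the conditional law $\Lambda_q$ has a finite second moment and satisfies $\int\mathcal G\varphi\,d\Lambda_q=0$ for all the chosen $\varphi$. Removing the clipping by dominated convergence shows that $\Lambda_q$ satisfies (11). In particular, $\int s\,d\Lambda_q=0$. Since $\nabla^2g_j\nabla g_j=\frac12\nabla\|\nabla g_j\|^2$, the identities (11) also give
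$$
\int G\,d\Lambda_q=-\Pi_q\nabla R_\tau(q)+\frac1N\sum_{i<j}\Big(\int s_iw_j\,d\Lambda_q\Big)\Pi_q[\nabla g_i,\nabla g_j](q).
$$
Under (b), this equals $F_\tau(q)$.

Under (a), note that the right side of (10) equals $\mathcal G\varphi_l(w,s)$ for every admissible $s$. So the law of $w$ under $\Lambda_q$ is balanced, and hence absolutely continuous. Thus $(K(q)w)_j\ne0$ almost surely, which forces $s=s(w)$. The law of $w$ is then invariant for the switching chain and equals $\mu_{K(q)}$ by Theorem 1. Again $\int G\,d\Lambda_q=F_\tau(q)$.

In both cases the two integrals in the conclusion vanish for $\Lambda$, a contradiction. ∎

### B.3 Starting points that converge to the manifold

Let $\bar k$ be the smaller of $\lceil T/\eta^2\rceil$ and the first exit time from $U$. Note that $D_0\to0$.

**Moment bounds.** We have $|W^+-W|\le C\eta$. The identity $b^3-a^3=\frac32a(b^2-a^2)+(b-a)^2(b+a/2)$, together with (14) and Young's inequality, gives
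$$
\mathbb E(W^+)^3\le W^3-c\eta W^2+C\eta^3. \tag{16}
$$
By (15) and (16), for a large constant $C_2$ the function $Y=Z^2+C_2W^3$ satisfies
$$
\mathbb EY^+\le Y-c\eta D^2+C\eta^3 .
$$
Summation and the maximal inequality for nonnegative supermartingales yield
$$
\mathbb E\sum_{k<\bar k}\eta D_k^2\le C(Y_0+\eta)\to0,\qquad\max_{k\le\bar k}D_k\xrightarrow{P}0. \tag{17}
$$

Choose $C_3$ so that the right side of (14) is at most $W^2-\frac c2\eta W$ when $W>C_3\eta$. Let $k_0$ be the first time that $W_k\le C_3\eta$, capped at $\bar k$. Summing (14) before $k_0$ and (16) after $k_0$ gives
$$
\mathbb E\,\eta^2\sum_{k<k_0}(1+\|w^k\|)\le CW_0^2\to0,\qquad
\mathbb E\,\eta^2\sum_{k_0\le k<\bar k}(1+\|w^k\|^2)\le C. \tag{18}
$$

**Averaging.** For $k_0\le l\le\bar k$, define the measure
$$
\Lambda_l=\eta^2\sum_{k_0\le k<l}\delta_{(q^k,w^k,s^k)}
$$
on $\Sigma$. Fix bounded Lipschitz functions $\chi$ and $\varphi$. Since $\|q^{k+1}-q^k\|\le C\eta$, summation by parts gives, uniformly in $l$,
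$$
\eta^2\sum_{k_0\le k<l}\chi(q^k)\big(\varphi(w^{k+1})-\varphi(w^k)\big)=O(\eta).
$$
By (13), the difference in parentheses is the sum of $\frac1N\mathcal G\varphi(w^k,s^k)$, a bounded martingale difference, and an error $O(D_k+\eta)$. By Doob's inequality, the martingale contributes $O(\eta)$ in $L^2$, uniformly in $l$. The errors contribute $o(1)$ in $L^1$, by (17) and the Cauchy–Schwarz inequality. Hence
$$
\max_l\Big|\int\chi\,\mathcal G\varphi\,d\Lambda_l\Big|\xrightarrow{P}0.
$$
By (18), all the $\Lambda_l$ satisfy the moment bound of Lemma 3 with probability at least $1-C/B$. Apply that lemma, let $\eta\to0$, and then let $B\to\infty$. The first bound in (18) disposes of the steps before $k_0$. We obtain
$$
\max_{l\le\bar k}\Big(\Big\|\eta^2\sum_{k<l}\big(G(q^k,w^k,s^k)-F_\tau(q^k)\big)\Big\|+\Big\|\eta^2\sum_{k<l}s^k\Big\|\Big)\xrightarrow{P}0. \tag{19}
$$

**Conclusion.** By (12), the increment $q^{k+1}-q^k$ is the sum of $\eta^2G(q^k,w^k,s^k)$, a martingale difference of size $O(\eta^2\|w^k\|)$, and an error $O(\eta D_k^2+\eta^3)$. The errors sum to $o(1)$ in $L^1$ by (17). The martingale tends uniformly to zero in probability, by (18) and Doob's inequality. With (19), this gives
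$$
\max_{l\le\bar k}\Big\|q^l-y_0-\eta^2\sum_{k<l}F_\tau(q^k)\Big\|\xrightarrow{P}0 .
$$
The field $F_\tau$ is Lipschitz on the compact set $\mathcal C$. Gronwall's inequality and (17) show that
$$
\max_{l\le\bar k}\|x^l-y(\min\{\eta^2l,T\})\|\xrightarrow{P}0 .
$$
In particular, with probability tending to one, the iterates do not leave $U$ before step $\lceil T/\eta^2\rceil$. This proves the first assertion of the theorem, even with $t_0=0$. The second follows from the sum of the $s^k$ in (19).

The argument applies to every deterministic family of starting points that converges to $y_0$. By conditioning, it also applies to random starting points that converge to $y_0$ in probability.

### B.4 The initial phase

Let $z(\cdot)$ be the subgradient flow from $\bar x$. It is bounded, so some ball contains all points within distance two of it. On this ball the subgradients are bounded, and weak convexity gives
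$$
\langle v-v',x-x'\rangle\ge-C\|x-x'\|^2\qquad\text{for } v\in\partial P_\tau(x),\ v'\in\partial P_\tau(x').
$$
The conditional mean of the direction in (2) belongs to $\partial P_\tau(x^k)$. Put $e^k=x^k-z(\eta k)$, and apply the inequality to $x^k$ and $z(t)$ for $t\in[\eta k,\eta(k+1)]$. As long as $\|e^k\|\le1$, we get
$$
\mathbb E\big[\|e^{k+1}\|^2\mid x^k\big]\le(1+C\eta)\|e^k\|^2+C\eta^2 .
$$
Stopping when $\|e^k\|>1$ and using Gronwall's inequality shows that $x^{\lfloor t/\eta\rfloor}\to z(t)$ in probability for each fixed $t$.

Since $z(t)\to y_0$, a diagonal argument gives deterministic times $k_\eta$ with $\eta^2k_\eta\to0$ and $x^{k_\eta}\to y_0$ in probability. We apply Section B.3 from time $k_\eta$. The shift by $\eta^2k_\eta$ affects neither limit in the theorem. ∎

## C Proofs for the Two-Sample Problem

**Proof of Lemma 1.** The coefficients $s_1$ and $s_2$ are determined by the signs of $w_1+\kappa^2w_2$ and $w_2+\kappa w_1$, respectively. For $\kappa\le1/2$, enlarge the closure of $J_1$ by $2\tau\kappa^2$ at each end, and that of $J_2$ by $2\tau\kappa$. On the resulting box $|w_i|\le2\tau$, so both maps $S_j$ preserve the box. It contains $J$, and hence it supports $\mu_K$.

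Let $\bar w_j\in J_j$ be the representative of $w_j$ modulo $\tau$, and let $\bar s_j=\tau\mathbf 1\{\bar w_j>0\}-\lambda_j$. Under $\mu_K$, the variables $\bar w_1$ and $\bar w_2$ are independent and uniform. A step with index $j$ rotates $\bar w_j$ to $\bar w_j-\bar s_j$.

Unless $\bar w_1$ is within $2\tau\kappa^2$ of zero or of an endpoint of $J_1$, we have $w_1=\bar w_1$ and $s_1=\bar s_1$. The exceptional event has probability $O(\kappa^2)$. Since $\mathbb E[\bar s_1\bar w_2]=0$,
$$
\Omega_{12}=\mathbb E[s_1w_2]=\mathbb E[\bar s_1(w_2-\bar w_2)]+O(\kappa^2).
$$

Consider the stationary chain indexed by all integers. Let $l$ be the number of steps with index 1 since the last step with index 2, and let $z$ be the state just before that last step. Each value $l\ge0$ has probability $2^{-l-1}$, and given $l$ the state $z$ has law $\mu_K$. If $4\tau\kappa<\min\{\lambda_2,\tau-\lambda_2\}$, then
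$$
w_2-\bar w_2=\tau\big(\mathbf 1\{\bar z_2>0\}-\mathbf 1\{\bar z_2+\kappa z_1>0\}\big). \tag{20}
$$
When $z_2=\bar z_2$, this follows from the update rule. Otherwise $z_2$ lies just outside one end of $J_2$, and $\bar z_2$ lies just inside the other. The step then sends both to the same point, and both sides of (20) vanish.

Replacing $z_1$ by $\bar z_1$ in (20) changes the expectation by $O(\kappa^2)$. The mean of the right side over $\bar z_2$ is then $-\kappa\bar z_1$. Let $\mathcal R$ be the rotation of $J_1$, and let $X$ be uniform on $J_1$. The current value of $\bar s_1$ is $\mathcal R^l\bar z_1-\mathcal R^{l+1}\bar z_1$. Put
$$
\Delta_l=\tfrac12\mathbb E(X-\mathcal R^lX)^2=\mathbb EX^2-\mathbb E[X\,\mathcal R^lX].
$$
Then
$$
\Omega_{12}=-\kappa\sum_{l\ge0}2^{-l-1}(\Delta_{l+1}-\Delta_l)+O(\kappa^2)=-\kappa\sum_{l\ge1}2^{-l-1}\Delta_l+O(\kappa^2).
$$
Every $\Delta_l$ is nonnegative, and $\Delta_1=\lambda_1(\tau-\lambda_1)/2$. ∎

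**Proof of Theorem 3.** Use Lemma 1, with $\lambda_1=\lambda_2=\lambda$, to fix $K$ with $\Omega_{12}(K)\ne0$. Write $K=\Gamma\Gamma^\top$, and put
$$
\alpha=-\frac{F}{\Omega_{12}(K)\det\Gamma}.
$$
We realize $\alpha$ as the twist of an orthonormal pair of vectors, adapting the construction of universal connections by Narasimhan and Ramanan (1961).

Choose $\nu>d\sup_{y,l}|\alpha_l(y)|$. Identify $\mathbb R^{4d}$ with $\mathbb C^{2d}$, keeping the real inner product. Let $n_1(y)$ have the coordinates
$$
\Big(\frac1{2d}\pm\frac{\alpha_l(y)}{2\nu}\Big)^{1/2}e^{\pm\mathrm i\nu y_l},\qquad l=1,\dots,d,
$$
and let $n_2=\mathrm i\,n_1$. These two vectors are orthonormal, and direct differentiation gives
$$
\langle\partial_ln_1,n_2\rangle=\alpha_l=-\langle\partial_ln_2,n_1\rangle,\qquad\langle\partial_ln_a,n_a\rangle=0 .
$$
Put $v_j=\Gamma_{j1}n_1+\Gamma_{j2}n_2$. For $x=(y,z)\in\mathbb R^d\times\mathbb R^{4d}$, define
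$$
g_j(x)=\langle v_j(y),z\rangle,\qquad f_j(x)=\tfrac12\|z\|^2-\lambda g_j(x).
$$
On the feasible set the objective is at least $\frac12\|z\|^2$, so the global solutions form $M=\{z=0\}$. The vectors $v_1,v_2$ are always independent and $L_j=\frac12\|z\|^2$. This gives property 2 and conditions (A1)–(A3).

On $M$ we have $\nabla g_j=(0,v_j)$. The Gram matrix is therefore the constant $K$, and $R_\tau$ is constant on $M$. The $l$-th tangential component of $[\nabla g_1,\nabla g_2]$ is
$$
\langle\partial_lv_2,v_1\rangle-\langle\partial_lv_1,v_2\rangle=-2\alpha_l\det\Gamma .
$$
Formula (5), with $N=2$, gives $F_\tau=(-\Omega_{12}(K)\det\Gamma\,\alpha,\,0)=(F,0)$. ∎

## D Proof of the Sparse Recovery Result

We prove Theorem 4. Let $M$ be the set of weights with nonzero coordinates and $A\theta(x)=b$. It is a regular solution manifold with $m=N$, and (A3) is vacuous. We have $\nabla g_j(x)=2\,\mathrm{diag}(a_j,-a_j)\,x$. Diagonal matrices commute, so condition (b) of Theorem 2 holds.

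Put $z=x\odot x$, $z^0=x^0\odot x^0$, $B=[A,-A]$ and $\tilde\omega=(\omega,\omega)$. Then $g=Bz-b$ and $R_\tau=\langle\tilde\omega,z\rangle$. Define
$$
\mathrm{KL}(z,z')=\sum_i\big(z_i\log(z_i/z_i')-z_i+z_i'\big),
$$
and, for $t\ge0$,
$$
\zeta(t)=\operatorname*{argmin}_{z\ge0,\ Bz=b}\ \big\{4t\langle\tilde\omega,z\rangle+\mathrm{KL}(z,z^0)\big\}.
$$
The feasible set contains strictly positive vectors, so $\zeta(t)$ is strictly positive. It is the unique positive feasible point with
$$
\log\zeta(t)-\log z^0+4t\tilde\omega\in\operatorname{range}B^\top, \tag{21}
$$
and it is smooth in $t$ by the implicit function theorem.

**The initial phase.** Along the subgradient flow, the coordinates of $x$ keep their signs and
$$
\frac{d}{dt}\log z=-\frac4NB^\top r .
$$
Here $r_j$ is a subgradient, at the current output, of the convex function $h\mapsto\ell_j(h)+\tau(h-b_j)_+$. Hence $r_jg_j\ge\min\{\lambda_j,\tau-\lambda_j\}|g_j|$, and
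$$
\frac d{dt}\mathrm{KL}(\zeta(0),z)=-\frac4N\langle r,g\rangle\le-c\|g\| .
$$
So $z$ stays in a compact subset of the open orthant, the flow exists for all times, and $\int_0^\infty\|g\|\,dt<\infty$. Some limit point of $z$ is therefore feasible. It satisfies (21) with $t=0$, so it equals $\zeta(0)$. Since the divergence is nonincreasing, $z$ converges to $\zeta(0)$.

**The slow phase.** The curve $y(t)=\operatorname{sign}(x^0)\odot\sqrt{\zeta(t)}$ lies in $M$ and starts at the limit of the flow. Differentiating (21) shows that $\dot y+2\tilde\omega\odot y$ is a combination of the vectors $\nabla g_j(y)$. Since $\dot y$ is tangent to $M$ and $\nabla R_\tau(y)=2\tilde\omega\odot y$, we get $\dot y=-\Pi_y\nabla R_\tau(y)$. Theorem 2 now gives convergence in probability to $\theta_t=\theta(y(t))$.

Finally, let $\theta^*$ minimize $\|\theta\|_\tau$ subject to $A\theta=b$, and let $z^*$ collect its positive and negative parts. The optimality of $\zeta(t)$ gives
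$$
\|\theta_t\|_\tau\le\langle\tilde\omega,\zeta(t)\rangle\le\|\theta^*\|_\tau+\frac{\mathrm{KL}(z^*,z^0)}{4t}.\qquad ∎
$$
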